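# A negative-curvature Augmented Lagrangian method for constraints of nonconstant rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Birgin, Martínez and Schuverdt proved that an Augmented Lagrangian method reaches second-order stationary points under the Mangasarian-Fromovitz condition and a constant rank condition. We define a deterministic subproblem solver, with an integer parameter $\kappa$, that allows the rank to vary. Suppose that a feasible limit point satisfies a local error bound and that the rank of the active gradients increases nearby by at most $j$, where $j(j+1)/2\le\kappa$. Then the second-order necessary condition holds on the subspace orthogonal to those gradients, with a multiplier that may depend on the direction. Under the same error bound, it holds on the whole critical cone if the number of active constraints exceeds the rank of the strongly active ones by at most $\kappa$. For fixed $\kappa$ and Lipschitz Hessians, a given accuracy costs polynomially many evaluations, eigenvalue computations and linear programs.

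**Key words:** Nonlinear programming, Augmented Lagrangians, second-order conditions, constraint qualifications, error bounds, complexity.

## 1 Introduction

The convergence theory of a nonlinear programming algorithm says which optimality conditions hold at its limit points, and under which assumptions on the constraints. We study this question for second-order conditions and the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0,\ g(x)\le0,\ x\in\Omega. \tag{1}$$

Here $\Omega\subset\mathbb R^n$ is a compact box with nonempty interior, and $f,h,g$ are twice continuously differentiable on $\mathbb R^n$.

List all the constraints, bounds included, as $c_i(x)=0$ for $i\in E$ and $c_i(x)\le0$ for the other $i\in\{1,\dots,m\}$. Let $X$ be the feasible set and $\mathcal L(x,y)=f(x)+y^Tc(x)$. At a feasible point $\bar x$, let $A(\bar x)\supseteq E$ be the active set and $\Lambda(\bar x)$ the set of Karush-Kuhn-Tucker (KKT) multipliers. The critical cone is

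$$\mathcal C(\bar x)=\{d\mid \nabla f(\bar x)^Td\le0,\ \ \nabla c_i(\bar x)^Td=0\ (i\in E),\ \ \nabla c_i(\bar x)^Td\le0\ (i\in A(\bar x)\setminus E)\}.$$

At a KKT point it contains the subspace $T(\bar x)$ orthogonal to all the active gradients. We say that the *second-order condition holds on* a set $\mathcal D$ if

$$\text{for every } d\in\mathcal D \text{ there is } y\in\Lambda(\bar x) \text{ with } d^T\nabla^2_x\mathcal L(\bar x,y)d\ge0. \tag{2}$$

Following [1], we call SONC the property that a single multiplier serves for all $d\in T(\bar x)$.

Let $v(z)$ be the Euclidean norm of the vector of constraint violations at $z$. The *error bound holds at $x$ with constant $K$* if

$$\operatorname{dist}(z,X)\le Kv(z)\quad\text{whenever }\|z-x\|\le1/K. \tag{3}$$

At a feasible point, (3) holds for some $K$ under the Mangasarian-Fromovitz condition (MFCQ), and also under the weaker Constant Positive Linear Dependence condition (CPLD) [6]. Local minimizers that satisfy (3) satisfy (2) on the critical cone [16]. In contrast, SONC may fail at a minimizer even under MFCQ [8].

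The method of [1] approximately minimizes, over $\Omega$, the Powell-Hestenes-Rockafellar function

$$L_\rho(x,\lambda,\mu)=f(x)+\frac\rho2\Big(\|h(x)+\lambda/\rho\|^2+\|(g(x)+\mu/\rho)_+\|^2\Big). \tag{4}$$

Theorem 2 of [1] states that feasible limit points are KKT under CPLD, and that they satisfy SONC under MFCQ and WCR. The last condition requires the active gradients to have constant rank near the point.

Several papers have refined this theorem. Andreani, Haeser, Ramos and Silva [5] and Birgin, Haeser and Ramos [11] weaken the assumption through sequential optimality conditions. Andreani, Haeser, Prado, Schuverdt and Secchin [3] identify the weakest constraint qualification under which the method guarantees SONC. Andreani, Haeser, da Rosa and Silveira [2] verify it under a directional rank condition, which makes the form in (2) independent of the multiplier. Mascarenhas [18] proves the conjecture of [7] that minimizers satisfy SONC if MFCQ holds and the rank increases by at most one. Haeser [17] argues that existing algorithms cannot be expected to go beyond constant rank; see also Example 1 below. Cartis, Gould and Toint [14] obtain evaluation bounds for optimality measures defined by global minimization of Taylor models, whose cost is not counted. Nouiehed, Lee and Razaviyayn [21] treat a small number of linear inequalities.

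We keep the outer iteration of [1] and change the subproblem solver. Two integers describe the points that it can handle.

- The *curvature rank* $\nu(\bar x)$ is the dimension of the space of quadratic forms
$$d\in T(\bar x)\mapsto\sum_{i\in A(\bar x)}a_i\,d^T\nabla^2c_i(\bar x)d,\qquad\text{where }\sum_{i\in A(\bar x)}a_i\nabla c_i(\bar x)=0.$$
It is zero under WCR, and at most $j(j+1)/2$ if the rank increases by at most $j$ (Proposition 1).
- The *degeneracy* of a KKT point is $\nu_+(\bar x)=|A(\bar x)|-\operatorname{rank}Dc_{A_+}(\bar x)$. Here $A_+$ is the set of strongly active constraints: the equalities, and the inequalities with $y_i>0$ for some $y\in\Lambda(\bar x)$.

The solver has an integer parameter $\kappa\ge0$. At feasible limit points that satisfy the error bound, we obtain (2) on $T$ if $\nu\le\kappa$, and on $\mathcal C$ if $\nu_+\le\kappa$ (Theorem 2). The choice $\kappa=0$ already recovers the conclusions of Theorem 2 of [1].

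A statement about limit points could also be obtained by exhaustive sampling, so the cost matters. For fixed $\kappa$ and Lipschitz Hessians, both the work and the constants in our finite-accuracy estimates are polynomial (Lemma 6 and Theorem 3). We know of no earlier polynomial guarantee for (2) when the active gradients have nonconstant rank.

The main tool approximates all the joint values of a few quadratics on a sphere by means of nested eigenspaces. Barvinok [9], Grigoriev and Pasechnik [15] and Bienstock [10] showed by algebraic methods that systems of few quadratics are tractable. From [9, 15] we take the idea of describing critical points through their multipliers. The overestimating Hessian comes from [1]. The link between the error bound, descent of the infeasibility and bounded multipliers is established in [4]. Our count of outer iterations follows [12], and trial points in an Augmented Lagrangian stopping test are also used in [13].

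Section 2 defines the subproblem solver. Section 3 contains the convergence and complexity theorems. Section 4 gives examples, and Section 5 concludes.

**Notation**

- $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $P_S$ is the projection on $S$.
- $c_B=(c_i)_{i\in B}$, $Dc_B$ is its Jacobian, and $J^\dagger$ is the pseudoinverse of $J$.
- $\Phi=v^2/2$, and $\Omega_1$ is the set of points within distance $1$ of $\Omega$.
- $K\ge2$ is any number that bounds $n$, $m$, the diameter of $\Omega$, the norm of the pairs $(\lambda,\mu)$ used in (4), and the norms on $\Omega_1$ of $(f,c)$ and its first two derivatives.
- $C\ge1$ and $\delta>0$ are constants that may change from line to line. Both $C$ and $1/\delta$ are bounded by polynomials in $K$ that depend only on $\kappa$.
- $\omega(t)$ is $t$ plus the modulus of continuity of $D^2(f,c)$ on $\Omega_1$. Thus $\omega(t)\to0$ as $t\to0$.
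- *Work* counts exact arithmetic operations, evaluations of $(f,c)$ and its first two derivatives, spectral or singular value decompositions, and linear programs. All the matrices have size polynomial in $n$ and $m$.

## 2 Second-Order Method for the Box-Constrained Subproblems

Throughout this section we fix $\rho\ge1$, $\lambda$ and $\mu\ge0$, and write $L=L_\rho(\cdot,\lambda,\mu)$. The tolerance $\varepsilon$ is such that $1/\varepsilon$ is an integer not smaller than $\max\{2,\rho\}$.

When multipliers are not unique, a useful direction must have negative curvature for several quadratic forms at once. The first algorithm finds candidates by passing to smaller spheres, on each of which one combination of the forms is almost constant.

**Algorithm 2.1 (Nested eigenspaces)**

Let $q=(q_1,\dots,q_s)$ be polynomials of degree at most two on $\mathbb R^N$, each $1$-Lipschitz on the unit ball. The output is a finite set $D$ of unit vectors.

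**Step 1.** Set $D=\{e_1,-e_1\}$. If $s=0$ or $N=1$, return.

**Step 2.** Execute Steps 3 and 4 for every $(a_1,\beta,y)\in(\varepsilon^3\mathbb Z)^{s+2}$ with $|a_1|\le1$, $|\beta|\le1/\varepsilon$ and $\|y\|_\infty=1$. Then return.

**Step 3.** Define $p(\xi)=y^Tq(a_1,\xi)+\beta\|\xi\|^2/2$ for $\xi\in\mathbb R^{N-1}$. Let $U$ be spanned by the eigenvectors of $\nabla^2p$ with eigenvalues in $[-\varepsilon,\varepsilon]$. Let $\hat\xi$ be the unique point of $U^\perp$ with $\nabla p(\hat\xi)\in U$. Let $a$ be the projection of $(a_1,\hat\xi)$ on the unit ball, and set $b=(1-\|a\|^2)^{1/2}$. Identify $U$ with $\{0\}\times U$.

**Step 4.** If $U=\{0\}$, add $a/\|a\|$ to $D$, provided that $a\ne0$. If $U\neq\{0\}$, choose $j$ with $|y_j|=1$ and apply Algorithm 2.1 to the polynomials $w\in U\mapsto q_i(a+bw)$, $i\ne j$. Add $a+bw$ to $D$ for every $w$ returned.

Since $a\perp U$, the points $a+bw$ are unit vectors, and the new polynomials are $1$-Lipschitz on the unit ball of $U$. The next lemma shows that $D$ represents every value of $q$ on the sphere.

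**Lemma 1.** *For every unit vector $u$ there is $u'\in D$ with $\|q(u)-q(u')\|\le C_s\varepsilon$, where $C_s$ depends only on $s$. For $s\ge1$, the size of $D$ and the number of spectral decompositions are at most $(3/\varepsilon)^{O(s^2)}$.*

*Proof.* The grid has at most $(3/\varepsilon)^{3s+7}$ points and the recursion has depth at most $s$. This gives the count.

We prove the first statement by induction on $s$. Constants in $O(\cdot)$ depend only on $s$. The cases $s=0$ and $N=1$ are trivial.

We may assume that $u=(u_1,\xi)$ maximizes the first coordinate among the unit vectors with the same value of $q$. By the Fritz John conditions, there are $\alpha\in\mathbb R$ and $(\bar\beta,\bar y)\ne0$ such that

$$\sum_i\bar y_i\nabla q_i(u)+\bar\beta u=\alpha e_1.$$

If $\|\bar y\|_\infty\le\varepsilon|\bar\beta|$, then $\|\xi\|\le s\varepsilon$, and one of $\pm e_1$ serves as $u'$. Otherwise, scale so that $\|\bar y\|_\infty=1$ and $|\bar\beta|<1/\varepsilon$. Round $(u_1,\bar\beta,\bar y)$ toward zero to obtain a grid point $(a_1,\beta,y)$.

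The Lipschitz assumption implies $\|\nabla^2q_i\|\le1$. Hence $\|\nabla p(\xi)\|\le(2s+1)\varepsilon^3$. Write $\xi=\xi_U+\xi_\perp$ with $\xi_U\in U$ and $\xi_\perp\in U^\perp$. Then

$$\nabla p(\xi)=\big[\nabla p(\hat\xi)+\nabla^2p\,\xi_U\big]+\nabla^2p\,(\xi_\perp-\hat\xi),$$

where the bracket lies in $U$ and the last term lies in $U^\perp$. By the definition of $U$,

$$\|\xi_\perp-\hat\xi\|=O(\varepsilon^2),\qquad\|\nabla p(\hat\xi)\|=O(\varepsilon).$$

The point $\bar u=(u_1,\xi_\perp)$ lies in the unit ball. Therefore $\bar u$, $(a_1,\hat\xi)$ and $a$ are within $O(\varepsilon^2)$ of each other.

If $U=\{0\}$, then $\bar u=u$ and $a/\|a\|$ serves as $u'$. (If $a=0$, then $1=O(\varepsilon^2)$ and $e_1$ serves.)

Let $U\ne\{0\}$. Since $\|\xi_U\|^2=1-\|\bar u\|^2$, we have $\big|b^2-\|\xi_U\|^2\big|=O(\varepsilon^2)$, and so $\big|b-\|\xi_U\|\big|=O(\varepsilon)$. Thus $\|a+bw-u\|=O(\varepsilon)$ for some unit $w\in U$. Moreover, for every unit $w'\in U$,

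$$y^Tq(a+bw')=y^Tq(a_1,\hat\xi+bw')+O(\varepsilon^2)=p(\hat\xi)-\frac\beta2\big(\|\hat\xi\|^2+b^2\big)+O(\varepsilon).$$

By induction, the recursive call returns $w'$ with $q_i(a+bw')-q_i(a+bw)=O(\varepsilon)$ for $i\ne j$. Since $|y_j|=1$, the last display gives the same estimate for $i=j$. Take $u'=a+bw'$. $\square$

The second algorithm builds trial points. It guesses the active set and the rank, moves along parabolas, and corrects each point with a linear program. Let $\Gamma=\{\varepsilon,2\varepsilon,\dots,1\}$.

**Algorithm 2.2 (Trial points at $x\in\Omega$)**

**Step 1.** *Working sets.* Sort the inequalities by decreasing $c_i(x)$. Execute Steps 2–4 for every triple $(A,B,r)$ such that $A$ is the union of $E$ and an initial segment of this list, $B\subseteq A$, $|A\setminus B|\le\kappa$ and $0\le r\le\operatorname{rank}Dc_B(x)$.

**Step 2.** *Quadratic model.* Let $J$ be the singular value decomposition of $Dc_B(x)$ truncated to rank $r$. Let $S=\ker J$ and $F=(f,c_A)$. For $u\in S$, define

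$$\pi(u)=u-\tfrac12J^\dagger D^2c_B(x)[u,u],\qquad Q(u)=DF(x)\pi(u)+\tfrac12D^2F(x)[u,u]. \tag{5}$$

Define the matrix $M$ by $Q(P_Sz)=M\,(z,z\otimes z)$ for $z\in\mathbb R^n$, with symmetric quadratic coefficients. Let $m_1,\dots,m_s$ be its leading right singular vectors, where $s=\min\{\kappa+1,\operatorname{rank}M\}$. Set $q_i(u)=m_i^T(u,u\otimes u)/3$.

**Step 3.** *Directions.* If $S\ne\{0\}$, apply Algorithm 2.1 to $d\in S\mapsto q(td)$ for each $t\in\Gamma$. Let $\mathcal U$ consist of $0$ and all the resulting vectors $td$.

**Step 4.** *Correction.* For each $u\in\mathcal U$ and $\Delta,\zeta\in\Gamma$, set $z'=x+\pi(u)$ and minimize $\nabla f(x)^Tw$ subject to

$$\|w\|_\infty\le\Delta,\qquad c_i(z')+\nabla c_i(x)^Tw\le\zeta\ \ (i\in A),\qquad c_i(z')+\nabla c_i(x)^Tw\ge-\zeta\ \ (i\in E). \tag{6}$$

If (6) is feasible, take a solution $w$ and declare $z'+w$ a trial point.

**Remark.** The rank of $M$ is the dimension of the space spanned by the components of $Q$. We denote by $\sigma$ the $(\kappa+2)$-th singular value of $M$, with $\sigma=0$ if $\operatorname{rank}M\le\kappa+1$. If $r=|B|$, the components of $Q$ indexed by $B$ vanish, and hence $\sigma=0$.

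We now show that every nearby feasible point close to $x+S$ is almost matched by a trial point.

**Lemma 2.** *Let $(A,B,r)$ be a triple at $x$ with $\|J^\dagger\|\le K$ and $c_i(x)\le-1/K$ for $i\notin A$. Let $z\in X$, $t=\|z-x\|$ and*

$$\Theta=\varepsilon+\sigma+t\operatorname{dist}(z-x,S)+t^2\omega(Ct).$$

*If $\Theta\le\delta$, some trial point $\tilde z$ satisfies*

$$\|\tilde z-x\|\le C(t+\varepsilon),\qquad f(\tilde z)\le f(z)+C\Theta,\qquad v(\tilde z)\le C\Theta.$$

*Proof.* Since $\Theta\ge\varepsilon+t^3$, both $\varepsilon$ and $t$ are small. Put $b=\operatorname{dist}(z-x,S)\le t$, $u=P_S(z-x)$ and $w=z-x-\pi(u)$. Then $\|w\|\le b+Ct^2$. Choose $\Delta\in\Gamma$ with $\|w\|\le\Delta\le\|w\|+\varepsilon$.

Let $\tilde u\in S$, $\|\tilde u\|\le t$ and $\|\tilde w\|_\infty\le\Delta$. The step $\pi(\tilde u)+\tilde w$ has norm at most $C(t+\varepsilon)$ and differs from $\tilde u$ by at most $C(b+t^2+\varepsilon)$. Taylor's formula therefore gives

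$$\|F(x+\pi(\tilde u)+\tilde w)-F(x)-Q(\tilde u)-DF(x)\tilde w\|\le C\Theta. \tag{7}$$

The polynomials $q_i$ are $1$-Lipschitz on the unit ball. Round $\|u\|$ down to $\Gamma\cup\{0\}$ and apply Lemma 1. This yields $u'\in\mathcal U$ with $\|u'\|\le\|u\|$ and $\|q(u')-q(u)\|\le C\varepsilon$. Since $\|M\|\le C$, the singular value decomposition of $M$ gives

$$\|Q(u')-Q(u)\|\le C(\varepsilon+\sigma).$$

Let $z'=x+\pi(u')$. Using (7) at $(u,w)$ and at $(u',0)$, we get

$$\|F(z')+DF(x)w-F(z)\|\le C\Theta.$$

As $z$ is feasible, $w$ satisfies (6) for some $\zeta\in\Gamma$ with $\zeta\le C\Theta$. Let $w'$ be the computed solution of that linear program, and let $\tilde z=z'+w'$. Using (7) at $(u',w')$ and at $(u',0)$, we get

$$\|F(\tilde z)-F(z')-DF(x)w'\|\le C\Theta.$$

Since $\nabla f(x)^Tw'\le\nabla f(x)^Tw$, it follows that $f(\tilde z)\le f(z)+C\Theta$. The constraints in $A$ are violated by at most $C\Theta$. The others hold at $\tilde z$, because $\|\tilde z-x\|\le C(t+\varepsilon)$ is small. $\square$

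A large penalty parameter magnifies the infeasibility of a trial point, so trial points are restored before they are compared with $x$.

A *gradient step* for a function $\psi$ at $z\in\Omega$ produces $z^+=P_\Omega(z-\alpha\nabla\psi(z))$. The steplength $\alpha$ is the first of $1,\frac12,\frac14,\dots$ such that

$$\psi(z^+)\le\psi(z)+\nabla\psi(z)^T(z'-z)+\frac{\|z'-z\|^2}{2\alpha} \tag{8}$$

holds with $z'=z^+$. Since $z^+$ minimizes the right-hand side over $\Omega$, (8) then holds for all $z'\in\Omega$. If $\nabla\psi$ is $\ell$-Lipschitz, standard properties of projections give

$$\alpha\ge\min\{1,1/(2\ell)\},\qquad\psi(z^+)\le\psi(z)-\frac\alpha2\|P_\Omega(z-\nabla\psi(z))-z\|^2. \tag{9}$$

The *restored point* $\mathcal R(z)$ is obtained from $P_\Omega(z)$ by gradient steps for $\Phi$. The process stops when $v\le\varepsilon$ or after $1/\varepsilon$ steps.

**Lemma 3.** *Let (3) hold at $x\in\Omega$.*

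*(a) Let $z\in\Omega$, $\|z-x\|\le1/K$ and $v(z)\le K^{-3}$. If $\hat z$ is a feasible point nearest to $z$, then $\nabla\Phi(z)^T(\hat z-z)\le-\Phi(z)$.*

*(b) If $\|z-x\|\le\delta$ and $v(z)\le\delta$, then $\|\mathcal R(z)-z\|\le Cv(z)$ and $v(\mathcal R(z))\le C\varepsilon$.*

*Proof.* (a) Let $a_i=c_i(z)$ for $i\in E$ and $a_i=c_i(z)_+$ otherwise. Then $\nabla\Phi(z)=Dc(z)^Ta$, $a^Tc(z)=v(z)^2$ and $a^Tc(\hat z)\le0$. By Taylor's formula and (3),

$$\nabla\Phi(z)^T(\hat z-z)\le-v(z)^2+\tfrac12K^3v(z)^3\le-\Phi(z).$$

(b) The initial projection moves $z$ by at most $v(z)$ and multiplies $v$ by at most $1+K$. At a point as in (a), use (8) with $z'=z+\alpha(\hat z-z)/(2K^2)$. We obtain

$$\Phi(z^+)\le\Big(1-\frac\alpha{4K^2}\Big)\Phi(z).$$

By (9), $\alpha\ge1/C$, so $v(z^+)\le(1-1/C)v(z)$. Also, $\|z^+-z\|\le\|\nabla\Phi(z)\|\le Kv(z)$. By induction, for $\delta$ small, (a) applies at all the iterates and the total displacement is at most $C$ times the initial value of $v$. After $1/\varepsilon$ steps, $v\le(1-1/C)^{1/\varepsilon}\le C\varepsilon$. $\square$

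As in [1], write $L=f_0+\frac12\sum_{i\ge1}(f_i)_+^2$, with $f_i=(\mu_i+\rho g_i)/\sqrt\rho$, and define

$$H(x)=\nabla^2f_0(x)+\sum_{i\ge1}f_i(x)_+\nabla^2f_i(x)+\sum_{i\ge1:\ f_i(x)\ge-\varepsilon}\nabla f_i(x)\nabla f_i(x)^T.$$

A variable is *free* at $x$ if it lies strictly between its bounds.

**Algorithm 2.3 (Subproblem solver)**

Let $x\in\Omega$ be given.

**Step 1.** *Negative curvature.* Suppose that the submatrix of $H(x)$ indexed by the free variables has an eigenvalue below $-\varepsilon$. Take a corresponding unit eigenvector $d$, padded with zeros, with $\nabla L(x)^Td\le0$. Start from the largest $t\le1$ with $x+td\in\Omega$, and halve $t$ until $L(x+td)\le L(x)-\varepsilon t^2/4$. Set $x\leftarrow x+td$ and repeat Step 1. If there is no such eigenvalue, continue.

**Step 2.** *Projected gradient.* If $\|P_\Omega(x-\nabla L(x))-x\|>\varepsilon$, take a gradient step for $L$ and go to Step 1.

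**Step 3.** *Trial points.* If some trial point $z$ at $x$ satisfies $L(\mathcal R(z))\le L(x)-\varepsilon$, set $x\leftarrow\mathcal R(z)$ and go to Step 1. Otherwise, return $x$.

The solver always stops. No restriction on the sign changes of the $f_i$, such as Assumption A of [1], is needed.

**Theorem 1.** *Algorithm 2.3 terminates. If $\kappa$ is fixed and $\omega(t)\le Kt$ for all $t$, its work is polynomial in $K$ and $1/\varepsilon$.*

*Proof.* Let $x,x+s\in\Omega$ with $\|s\|\le\varepsilon^2/K$. If $f_i(x)<-\varepsilon$, then $f_i(x+s)<0$. For the other indices use

$$(a+b)_+^2\le a_+^2+2a_+b+b^2,\qquad a=f_i(x),\quad b=f_i(x+s)-f_i(x).$$

Expanding $f_0$ and $b$, we obtain

$$L(x+s)\le L(x)+\nabla L(x)^Ts+\tfrac12s^TH(x)s+C\rho\,\omega(\|s\|)\|s\|^2.$$

Choose $t_0\in(0,\varepsilon^2/K]$ with $C\rho\,\omega(t_0)\le\varepsilon/4$. The test of Step 1 accepts every feasible $t\le t_0$. So each move in Step 1 either reduces $L$ by at least $\varepsilon t_0^2/16$, or fixes one more variable without freeing any. At most $n$ moves of the second kind occur consecutively.

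The gradient of $L$ is $C\rho$-Lipschitz on $\Omega$. By (9), each move in Step 2 reduces $L$ by at least $\varepsilon^3/C$. Each move in Step 3 reduces it by at least $\varepsilon$. Since $|L|\le C/\varepsilon$ on $\Omega$, the algorithm terminates.

If $\omega(t)\le Kt$, we may take $t_0=\varepsilon^2/C$, and the number of moves is polynomial. Algorithm 2.2 examines at most $(m+1)^{\kappa+1}(n+1)$ triples. By Lemma 1, each triple requires polynomial work and yields polynomially many trial points. Each restoration takes at most $1/\varepsilon$ gradient steps. $\square$

## 3 Application to an Augmented Lagrangian Method

We first relate the curvature rank to the rank of the active gradients.

**Proposition 1.** *Let $\bar x$ be feasible and $A=A(\bar x)$. If $\operatorname{rank}Dc_A(x)\le\operatorname{rank}Dc_A(\bar x)+j$ for all $x$ near $\bar x$, then $\nu(\bar x)\le j(j+1)/2$.*

*Proof.* Let $J=Dc_A(\bar x)$ and $T=T(\bar x)$. Define $G(u)=(I-JJ^\dagger)D^2c_A(\bar x)[u,u]$ for $u\in T$. The components of $G$ span a space of dimension $\nu(\bar x)$.

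With respect to $T^\perp\oplus T$ and $\operatorname{range}J\oplus\ker J^T$,

$$Dc_A(\bar x+tu)=\begin{pmatrix}J_0+O(t)&O(t)\\O(t)&\frac t2DG(u)+o(t)\end{pmatrix},$$

where $J_0$ is invertible. The Schur complement is $\frac t2DG(u)+o(t)$. Hence $\operatorname{rank}DG(u)\le j$ for all $u\in T$.

Assume that $G\ne0$. Choose $u_0$ at which $DG$ has maximal rank and $G(u_0)\ne0$; both properties hold on open dense sets. Since $DG(u_0)u_0=2G(u_0)\ne0$, some complement $W$ of $\ker DG(u_0)$ in $T$ contains $u_0$, and $\dim W\le j$. By the constant rank theorem, every value of $G$ near $u_0$ is attained on $W$. So a linear combination of the components of $G$ that vanishes on $W$ vanishes near $u_0$, and hence on $T$. Therefore $\nu(\bar x)$ is at most the dimension of the space of quadratic forms on $W$. $\square$

**Algorithm 3.1 (Augmented Lagrangian method)**

Let $\kappa\ge0$ be an integer, $\rho_1\ge1$, $\gamma>1$, $0<\tau<1$ and $x^0\in\Omega$. All pairs $(\lambda^k,\mu^k)$ are chosen in a fixed compact box, with $\mu^k\ge0$. Choose $(\lambda^1,\mu^1)$ and set $k\leftarrow1$.

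**Step 1.** Set $\varepsilon_k=1/\lceil k+\rho_k\rceil$. Compute $x^k$ by applying Algorithm 2.3 to $L_{\rho_k}(\cdot,\lambda^k,\mu^k)$, with tolerance $\varepsilon_k$ and initial point $x^{k-1}$.

**Step 2.** Set $V^k=\big(h(x^k),\max\{g(x^k),-\mu^k/\rho_k\}\big)$. Keep $\rho_{k+1}=\rho_k$ if $k>1$ and $\|V^k\|_\infty\le\tau\|V^{k-1}\|_\infty$. In all other cases set $\rho_{k+1}=\gamma\rho_k$.

**Step 3.** Choose $(\lambda^{k+1},\mu^{k+1})$, increase $k$ by one and return to Step 1.

**Remark.** The point $x^k$ satisfies conditions (33) and (34) of [1], with all tolerances equal to $\varepsilon_k$. So the method is a particular case of Algorithm 3.1 of [1], and it retains the guarantees of that algorithm.

The accuracy of $x^k$ is measured by

$$\eta_k=\varepsilon_k+\min\{\|V^k\|_\infty,\,1/\rho_k\}.$$

If $\{\rho_k\}$ is bounded, then $V^k\to0$ by Step 2. Hence $\eta_k\to0$ in all cases.

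We also define a multiplier estimate $y^k\in\mathbb R^m$. Its components for $h$ and $g$ are $\lambda^k+\rho_kh(x^k)$ and $(\mu^k+\rho_kg(x^k))_+$. For the bounds, let $L$ be the objective of the $k$-th subproblem and $x'=P_\Omega(x^k-\nabla L(x^k))$. The vector $x^k-\nabla L(x^k)-x'$ is a nonnegative combination of the gradients of the bounds active at $x'$. Its coefficients, with zeros for the other bounds, complete $y^k$. By construction,

$$\|\nabla_x\mathcal L(x^k,y^k)\|=\|x^k-x'\|\le\varepsilon_k. \tag{10}$$

The next lemma collects the first-order estimates; compare [4].

**Lemma 4.** *For all $z\in\Omega$,*

$$\rho_k\nabla\Phi(x^k)^T(z-x^k)\ge-C\big(\|z-x^k\|+v(x^k)+1/\rho_k\big). \tag{11}$$

*If (3) holds at $x^k$ and $v(x^k)\le K^{-3}$, then $v(x^k)\le C\eta_k$ and $\|y^k\|\le C$. In that case, $|c_i(x^k)|\le C\eta_k$ whenever $i\in E$ or $y_i^k>0$.*

*Proof.* We omit the index $k$. The projection inequality at $x'$ gives

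$$\nabla L(x)^T(z-x)\ge-\varepsilon\big(\|z-x\|+\|\nabla L(x)\|\big).$$

Moreover, $\|\nabla L(x)-\rho\nabla\Phi(x)\|\le C$, $\|\nabla\Phi(x)\|\le Kv(x)$ and $\varepsilon\rho\le1$. This proves (11).

Under the additional assumptions, take for $z$ a feasible point nearest to $x$. Lemma 3(a) gives $\rho v(x)^2\le C(v(x)+1/\rho)$, so $\rho v(x)\le C$. Hence $\|y\|\le C$. Since also $v(x)\le\|V\|$, we get $v(x)\le C\eta$.

If the estimate for $g_i$ is positive, then $g_i(x)$ is a component of $V$ and $-K/\rho\le g_i(x)\le v(x)$. If the estimate for a bound is positive, that bound is active at $x'$, so its value at $x$ is at most $\varepsilon$ in modulus. $\square$

We now use the fact that no restored trial point gives sufficient decrease at $x^k$.

**Lemma 5.** *Let (3) hold at $x^k$, and let $(A,B,r)$ be a triple at $x^k$ as in Lemma 2. Then, for every $z\in X$, with $t=\|z-x^k\|$,*

$$f(z)\ge f(x^k)-C\big(\eta_k+\sigma+t\operatorname{dist}(z-x^k,S)+t^2\omega(Ct)\big). \tag{12}$$

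*Proof.* Omit the index $k$ and let $a=\|(\lambda,\mu)\|$. Since $L(x)=f(x)+\frac\rho2\|V+(\lambda,\mu)/\rho\|^2$,

$$L(x)\ge f(x)+\frac{a^2}{2\rho}-\min\Big\{a\|V\|,\frac{a^2}{2\rho}\Big\}\ge f(x)+\frac{a^2}{2\rho}-C\eta.$$

Let $\Theta$ be as in Lemma 2. If $\Theta>\delta$, then (12) follows from $|f|\le K$. Otherwise, Lemma 2 provides a trial point $\tilde z$, to which Lemma 3(b) applies if $\delta$ is small enough. The point $z''=\mathcal R(\tilde z)$ satisfies $f(z'')\le f(z)+C\Theta$ and $v(z'')\le C\varepsilon$. Therefore

$$L(z'')\le f(z'')+\frac\rho2\Big(v(z'')+\frac a\rho\Big)^2\le f(z)+\frac{a^2}{2\rho}+C\Theta.$$

Algorithm 2.3 stopped at $x$, so $L(z'')>L(x)-\varepsilon$. These inequalities give (12). $\square$

The following lemma transfers (12) to a fixed feasible point. It shows that accurate iterates cannot come close to a point from which there is second-order descent.

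**Lemma 6.** *Let $\bar x$ be feasible, let (3) hold at $\bar x$, and let $A=A(\bar x)$. Assume one of the following:*

*(i) $B=A$ and $\nu(\bar x)\le\kappa$;*

*(ii) $B\subseteq A$, $|A\setminus B|\le\kappa$ and $Dc_B(\bar x)$ has full row rank.*

*Let $\bar J=Dc_B(\bar x)$ and $\bar S=\ker\bar J$. Take $K$ so large that $\|\bar J^\dagger\|\le K$ and $c_i(\bar x)\le-1/K$ for $i\notin A$. Then, for all $k$ and all $z\in X$, with $t=\|z-\bar x\|$,*

$$f(z)\ge f(\bar x)-C\Big(\eta_k+\omega(C\|x^k-\bar x\|)+t\operatorname{dist}(z-\bar x,\bar S)+t^2\omega(Ct)\Big). \tag{13}$$

*Proof.* Let $r=\operatorname{rank}\bar J$, and let $\bar Q$ and $\bar M$ be defined by Step 2 of Algorithm 2.2 at $\bar x$. In case (i), the constraint components of $\bar Q$ are $\frac12(I-\bar J\bar J^\dagger)D^2c_A(\bar x)[u,u]$, and they span a space of dimension $\nu(\bar x)$. In case (ii), the components indexed by $B$ vanish. In both cases $\operatorname{rank}\bar M\le\kappa+1$.

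Put $\xi=\|x^k-\bar x\|$. If $\xi>\delta$, then (13) follows from $|f|\le K$. Let $\xi\le\delta$. At $x^k$, the inequalities in $A$ have values above $-1/(2K)$ and the others have values below it. If $r\ge1$, the $r$-th singular value of $Dc_B(x^k)$ is at least $1/(2K)$. So $(A,B,r)$ is a triple at $x^k$, and Lemma 5 applies with $2K$ in place of $K$.

Since $J$ is a best approximation of rank $r$ to $Dc_B(x^k)$, we have $\|J-\bar J\|\le2K\xi$. For matrices of equal rank, Wedin's theorem [22] gives

$$\|J^\dagger-\bar J^\dagger\|\le2\|J^\dagger\|\,\|\bar J^\dagger\|\,\|J-\bar J\|\le C\xi.$$

It follows that $\|P_S-P_{\bar S}\|\le C\xi$ and $\sigma\le\|M-\bar M\|\le C\omega(\xi)$. Also,

$$\|z-x^k\|\le t+\xi,\qquad\operatorname{dist}(z-x^k,S)\le\operatorname{dist}(z-\bar x,\bar S)+C\xi,\qquad f(x^k)\ge f(\bar x)-K\xi.$$

Substitution in (12) proves (13). $\square$

We can now state the main result.

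**Theorem 2.** *Let $\{x^k\}$ be generated by Algorithm 3.1.*

*(a) The sequence has limit points, and each of them is a first-order stationary point of $\Phi$ on $\Omega$.*

*Let $x^*$ be a feasible limit point at which the error bound holds with some constant. Then:*

*(b) $x^*$ is a KKT point.*

*(c) If $\nu(x^*)\le\kappa$, then (2) holds on $T(x^*)$. This applies whenever the rank of the active gradients increases by at most $j$ near $x^*$ and $j(j+1)/2\le\kappa$. If, in addition, $\nu(x^*)\le1$, some multiplier satisfies SONC. If $\nu(x^*)=0$, every multiplier does.*

*(d) If $\nu_+(x^*)\le\kappa$, then (2) holds on the whole critical cone $\mathcal C(x^*)$.*

*Proof.* (a) Limit points exist by compactness. If $\{\rho_k\}$ is bounded, then $V^k\to0$ and they are feasible. Otherwise, divide (11) by $\rho_k$ and take limits.

(b) Enlarge $K$ so that (3) holds at $x^*$ and at all points close enough to it. By Lemma 4, $y^k$ is bounded along a subsequence with $x^k\to x^*$. By (10) and Lemma 4, its cluster points belong to $\Lambda(x^*)$.

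(c) and (d). In case (c), take $B=A(x^*)$ and $d\in T(x^*)$. In case (d), let $B\subseteq A_+$ index a basis of the strongly active gradients, and take $d\in\mathcal C(x^*)$. By the KKT conditions, critical directions are orthogonal to the strongly active gradients. So, in both cases, $d\in\mathcal C(x^*)\cap\bar S$ and Lemma 6 applies at $x^*$, for $K$ large enough. Passing to the limit in (13) along the subsequence, we get

$$f(z)\ge f(x^*)-C\|z-x^*\|\operatorname{dist}(z-x^*,\bar S)-o(\|z-x^*\|^2),\qquad z\in X. \tag{14}$$

Fix $w\in\mathbb R^n$ and let $z(t)=x^*+td+t^2w/2$. Let $Y$ be the set of $y$ with $\|y\|\le K^2$, $y_i\ge0$ for $i\notin E$, and $y_i=0$ unless $i\in A(x^*)$ and $\nabla c_i(x^*)^Td=0$. As $t\downarrow0$,

$$K^2v(z(t))=\frac{t^2}2\max_{y\in Y}\,y^T\big(Dc(x^*)w+D^2c(x^*)[d,d]\big)+o(t^2).$$

By (3), there is a feasible point within $Kv(z(t))=O(t^2)$ of $z(t)$. Its distance to $x^*+\bar S$ is $O(t^2)$. Applying (14) to it, we obtain

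$$f(z(t))+K^2v(z(t))\ge f(x^*)-o(t^2).$$

Since $\nabla f(x^*)^Td\le0$, division by $t^2/2$ gives

$$\max_{y\in Y}\big\{\nabla_x\mathcal L(x^*,y)^Tw+d^T\nabla_x^2\mathcal L(x^*,y)d\big\}\ge0\qquad\text{for all }w.$$

The expression in braces is affine in $w$ and in $y$, and $Y$ is compact and convex. By the minimax theorem, one $y\in Y$ makes it nonnegative for all $w$. Then $\nabla_x\mathcal L(x^*,y)=0$, so $y\in\Lambda(x^*)$, and $d^T\nabla_x^2\mathcal L(x^*,y)d\ge0$. This proves (2), with $\|y\|\le K^2$. The statement about the rank follows from Proposition 1.

Finally, the forms on $T(x^*)$ associated with two multipliers differ by an element of the space that defines $\nu(x^*)$. If $\nu(x^*)=0$, they coincide. If $\nu(x^*)=1$, the forms with $\|y\|\le K^2$ fill a compact segment, and at every $d\in T(x^*)$ one of its two endpoints is nonnegative. Yuan's lemma [23] states that two quadratic forms with this property have a positive semidefinite convex combination. $\square$

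**Remark.** MFCQ and WCR imply the error bound and $\nu=0$, so the assumptions of [1] are covered by every $\kappa\ge0$. At the other extreme, $\nu_+\le m$ always holds. With $\kappa=m$, part (d) needs only the error bound, but the work is no longer polynomial in $m$.

The last theorem bounds the work and gives a guarantee at a single iterate. It places no rank or complementarity condition on $\kappa$ of the nearly active constraints.

**Theorem 3.** *Fix $\kappa$, $\rho_1$, $\gamma$ and $\tau$, and assume that $\omega(t)\le Kt$ for all $t$.*

*(a) For every $\bar\varepsilon\in(0,1)$, Algorithm 3.1 reaches an iterate with $\eta_k\le2\bar\varepsilon$ with work polynomial in $K$ and $1/\bar\varepsilon$.*

*(b) Let (3) hold at $x^k$, let $v(x^k)\le K^{-3}$, and let $A=E\cup\{i\mid c_i(x^k)\ge-1/K\}$. Suppose that there is $B\subseteq A$ such that $|A\setminus B|\le\kappa$, $Dc_B(x^k)$ has full row rank, $\|Dc_B(x^k)^\dagger\|\le K$, and $y^k_i\ge1/K$ for $i\in B\setminus E$. Then*

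$$v(x^k)\le C\eta_k\qquad\text{and}\qquad f(z)\ge f(x^k)-C\big(\eta_k+\|z-x^k\|^3\big)\ \text{ for all }z\in X.$$

*Proof.* (a) We have $\eta_k\le2\bar\varepsilon$ if $\rho_k\ge1/\bar\varepsilon$. This occurs after at most $N_1=\lceil\log(1/\bar\varepsilon)/\log\gamma\rceil$ increases of the penalty parameter. We also have $\eta_k\le2\bar\varepsilon$ if $k\ge1/\bar\varepsilon$ and $\|V^k\|_\infty\le\bar\varepsilon$. Since $\|V^k\|_\infty\le K$, the last inequality holds after $N_2=\lceil\log(K/\bar\varepsilon)/\log(1/\tau)\rceil$ consecutive iterations without an increase.

So the required iterate appears within $\lceil1/\bar\varepsilon\rceil+(N_1+1)(N_2+1)$ iterations. Up to then, $\rho_k\le\max\{\rho_1,\gamma/\bar\varepsilon\}$. Hence $1/\varepsilon_k$ is polynomially bounded, and Theorem 1 completes the count.

(b) The first inequality is in Lemma 4. For the second, we may assume that $f(z)\le f(x^k)$. Let $t=\|z-x^k\|\le K$. Expand $\mathcal L(\cdot,y^k)$ at $x^k$ and use (10) and Lemma 4. We get

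$$-\sum_iy_i^kc_i(z)\le f(z)-f(x^k)-\sum_iy_i^kc_i(x^k)+\varepsilon_kt+Ct^2\le C(\eta_k+t^2).$$

Every term $-y_i^kc_i(z)$ is nonnegative, so $\|c_B(z)\|\le C(\eta_k+t^2)$. By Lemma 4, $\|c_B(x^k)\|\le C\eta_k$. For the triple $(A,B,|B|)$ we therefore have

$$\operatorname{dist}(z-x^k,S)=\|J^\dagger J(z-x^k)\|\le C(\eta_k+t^2).$$

For this triple $\sigma=0$, and (12) gives the result. $\square$

**Remarks.**

1. If $v(x^k)>K^{-3}$ and $\eta_k\le\delta$, then $1/\rho_k\le\eta_k$. By (11), $x^k$ is then an approximate stationary point of the infeasibility.
2. Under the Lipschitz assumption, the two terms of (13) that contain $\omega$ are at most $C(\|x^k-\bar x\|+t^3)$. This is the finite-accuracy form of Theorem 2(c) and (d). In case (c), the numbers of redundant and weakly active constraints are unrestricted.

## 4 Examples

In all the examples $\Omega=[-1,1]^n$, and the objective is the last variable.

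**Example 1:** *Exact local minimization of the subproblems is not enough.*

$$\text{Minimize }x_3\quad\text{s.t.}\quad-x_2^2+x_1x_2-x_3\le0,\quad-x_2^2-x_1x_2-x_3\le0.$$

At the origin, MFCQ holds, both constraints are strongly active, and $\nu=\nu_+=1$. Every multiplier gives curvature $-2$ along $(0,1,0)\in T(0)$, so (2) fails.

Take $\mu^k=0$ and $\rho_1>4$, as Algorithm 3.1 of [1] allows. Where both constraints are positive, and with $s=x_2^2+x_3$,

$$L_\rho=s+\rho s^2+(\rho x_1^2-1)x_2^2.$$

So $x^k=(2/\sqrt{\rho_k},\,0,\,-1/(2\rho_k))$ is a local minimizer of the subproblem, and it passes the tests of [1] for all tolerances. Since $\|V^k\|_\infty=1/(2\rho_k)$, the penalty parameter cannot become constant. Hence $x^k\to0$. By Theorem 2, the origin is never a limit point of the present method when $\kappa\ge1$.

**Example 2:** *The multiplier must depend on the direction.* This is a variant of the example in [8]. Minimize $x_3$ subject to

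$$(x_1^2-x_2^2)\cos\tfrac{2\pi i}3+2x_1x_2\sin\tfrac{2\pi i}3-\tfrac14(x_1^2+x_2^2)\le x_3,\qquad i=1,2,3.$$

Feasible points satisfy $x_3\ge(x_1^2+x_2^2)/4$, so the origin is the global minimizer. There MFCQ holds and $\nu=2$. For every multiplier, the Hessian of the Lagrangian has trace $-1$ on $T(0)$. Thus (2) cannot be replaced by SONC in Theorem 2(c) when $\kappa\ge2$.

**Example 3:** *Unbounded curvature rank.* Given a symmetric matrix $W$ of order $N$, consider

$$\text{Minimize }\xi\quad\text{s.t.}\quad x^TWx\le\xi,\quad-x_1x_i\le\xi\ \ (i=1,\dots,N).$$

At the origin, MFCQ holds, the multipliers form a simplex, and $\mathcal C=T$. Condition (2) fails exactly when some $x$ makes all the forms negative, that is, when $W$ is not copositive. Deciding this is NP-complete [19]. So, unless P = NP, condition (2) cannot be tested in polynomial time for unrestricted $\nu$, even on $T$.

**Example 4:** *Third order is hard at fixed degeneracy.* Given a cubic form $p$ and $a>0$, consider

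$$\text{Minimize }\xi\quad\text{s.t.}\quad-x_0^3\le\xi,\quad x_0(\|x\|^2-x_0^2)\le\xi,\quad ax_0^3-p(x)\le\xi.$$

At the origin, MFCQ holds and $\nu_+=2$. Feasible descent of third order exists exactly when the three cubics are negative at a common point, that is, when $\max_{\|x\|\le1}p(x)>a$. Deciding this is NP-hard [20].

## 5 Conclusions

A second-order Augmented Lagrangian method does not need the active gradients to have constant rank. Under an error bound, any prescribed increase of the rank can be handled by changing only the subproblem solver. If the degeneracy is at most $\kappa$, the second-order condition holds on the whole critical cone. For fixed $\kappa$ and Lipschitz Hessians, the work is polynomial. The examples show that one multiplier does not suffice in general, and that the corresponding tests become NP-hard if the curvature rank is unrestricted or the order is raised to three.

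The results are theoretical, and no numerical experiments were made. The degree of our polynomial bound grows quadratically with $\kappa$, and the grids are far too large for direct use. Replacing them by an adaptive search, and finding the best dependence on $\kappa$, are left for future work.
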